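# Posterior modes of Gaussian-process surrogates with stable noise: uniqueness versus folds on growing hyperparameter boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine how large the hyperparameter box of a Gaussian-process regression with symmetric stable noise can be before the Laplace approximation diverges at some posterior mode. We consider the Matérn-5/2 kernel, $n$ evenly spread inputs in one dimension, a continuous regression function, a true tail index $\alpha_0<2$ and working noise parameters in a compact set. The prior variance may grow from a positive constant to order $n^\tau$, and the length-scale may shrink from a constant to order $n^{-b}$, with $0\le b<1$. The critical value of $\tau$ is $(1-b)(5+\alpha_0)/(7-\alpha_0)$ for $\alpha_0\le1$, and $\max\{1-b,\,5(1-b)-4/\alpha_0\}$ for $\alpha_0\ge1$. Below it, with probability tending to one, the log posterior has exactly one stationary point throughout the box, so any solver that returns a stationary point finds the global mode. Above it, with probability tending to one, outliers support a spurious branch of modes along which the Laplace criterion tends to $+\infty$. Further, for regression functions in $H^3$ and an interior true noise parameter, the Laplace estimate computed at the global mode remains efficient on the strictly larger range $\tau<5(1-b)$.

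## 1 Introduction

A Gaussian-process (GP) surrogate is commonly protected against outliers by a heavy-tailed likelihood. The price is a posterior that is not log-concave and may have several modes (Vanhatalo et al., 2009; Jylänki et al., 2011). The Laplace approximation to the marginal likelihood then depends on the mode at which it is computed.

This article starts from the analysis of symmetric stable noise by Upadhye and Mani (2026), cited below as UM. They traced the gross failures of the Laplace approximation to folds, where a local mode degenerates and the criterion diverges. For a fixed compact hyperparameter box, they proved that the *global* mode eventually has no fold, and that the Laplace estimate computed there is efficient. Their results leave room for other modes and other folds. They asked whether a practical solver finds the global mode, and whether efficiency survives when the box grows with $n$.

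The closest classical result concerns a single location parameter. Reeds (1985) proved that the number of non-global maxima of the Cauchy likelihood is asymptotically Poisson. For nonconvex robust linear regression, Loh (2017) and Mei et al. (2018) control the stationary points within a bounded parameter region. Wen et al. (2025) obtain convergence rates for kernel ridge regression with the Cauchy loss. These results do not count the modes of a GP posterior, whose dimension is $n$ and whose spurious modes can lie polynomially far from the truth.

The mechanism behind our lower bound is known in physics as the pinning of an elastic line by sparse obstacles. The force balance goes back to Friedel (1964), and rigorous results include those of Dirr et al. (2011) and Courte et al. (2022). We borrow that picture. The rigorous results rest on comparison principles, which the sixth-order equation of a Matérn-5/2 mode does not have. We use local energy estimates instead, closed by the hole-filling device of Widman (1971).

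Under the assumptions of Section 2, we prove the following.

(a) Below an explicit exponent $\tau^*$, the log posterior has a single stationary point in the whole function space, simultaneously over the box (Theorem 1). This includes every fixed compact box.

(b) The exponent cannot be improved. Above $\tau^*$, we construct a spurious mode whose branch ends in a fold (Theorem 2). The construction uses one outlier if $\alpha_0\ge1$ and polynomially many if $\alpha_0<1$.

(c) For $f\in H^3$, the global-mode Laplace estimate is efficient for all $\tau<5(1-b)$ (Theorem 3). For $\tau<\tau^*$, it may be computed at any stationary point (Corollary 2).

Section 2 sets out the model. Section 3 gives the critical size of the box, Section 4 treats efficiency, and Section 5 lists the remaining questions. The theorems are proved in the Supplementary Material, which follows the references.

## 2 The model and the Laplace criterion

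In this section, we fix the notation and the assumptions. We observe $y_i=f(x_i)+\varepsilon_i$ at distinct inputs $x_1,\dots,x_n\in[0,1]$.

The working noise law is symmetric stable with parameter $\theta=(\alpha,\log\sigma)$, and $\rho_\theta$ is its negative log-density. The prior is a GP with constant mean $c$ and kernel
$$k_\kappa(u)=v\Big(1+\frac{\sqrt5|u|}{\ell}+\frac{5u^2}{3\ell^2}\Big)e^{-\sqrt5|u|/\ell},\qquad\kappa=(v,\ell).$$
We write $K$ for the kernel matrix, $\|\cdot\|_\kappa$ for the reproducing-kernel norm, and $\psi=(\theta,\kappa,c)$.

*Assumptions.*

- **(A1)** For a constant $C_D$, each interval $I\subset[0,1]$ contains between $n|I|/C_D-C_D$ and $C_D(n|I|+1)$ inputs.
- **(A2)** $f$ is continuous and does not depend on $n$.
- **(A3)** The $\varepsilon_i$ are iid with characteristic function $\exp(-|\sigma_0t|^{\alpha_0})$, where $0<\alpha_0<2$ and $\sigma_0>0$.
- **(A4)** $\psi$ ranges over $\Psi_n=\Theta\times\mathcal K_n\times[-M,M]$. Here $\Theta\subset(0,2)\times\mathbb R$ is a compact rectangle and
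$$\mathcal K_n=[v_0,\,v_1n^\tau]\times[\ell_0n^{-b},\,\ell_1],$$
with constants $0<v_0<v_1$, $0<\ell_0<\ell_1$, $\tau\ge0$ and $0\le b<1$.

Assumption (A1) covers equispaced and stratified designs. It is stronger than the design condition of UM, which bounds gaps but allows clusters. A fixed box corresponds to $\tau=b=0$.

Posterior modes are the local minimizers of
$$Q_\psi(g)=\sum_{i=1}^n\rho_\theta\{y_i-g(x_i)\}+\tfrac12\|g-c\|_\kappa^2 .$$
By the representer theorem, we may also regard $Q_\psi$ as a smooth coercive function of $(g(x_i))_i\in\mathbb R^n$. Its Hessian is then $K^{-1}+W$, where $W=\operatorname{diag}[\rho_\theta''\{y_i-g(x_i)\}]$.

Put $B=I+K^{1/2}WK^{1/2}$. A mode is *nondegenerate* if $B\succ0$, and the Laplace criterion at such a mode is
$$L(\psi,g)=-Q_\psi(g)-\tfrac12\log|B|.$$
A *branch* is a continuous family of nondegenerate modes indexed by $v\in(v^\dagger,v^\ddagger]$, with the other hyperparameters fixed. We say that it *ends in a fold* if $\lambda_{\min}(B)\to0$ as $v\downarrow v^\dagger$. This is the degeneration considered in Proposition 7 of UM.

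## 3 Folds of the posterior mode: the critical size of the box

In this section, we show that uniqueness gives way to folds at the exponent
$$\tau^*=\begin{cases}(1-b)\,\dfrac{5+\alpha_0}{7-\alpha_0},&\alpha_0\le1,\\[8pt]\max\Big\{1-b,\ 5(1-b)-\dfrac4{\alpha_0}\Big\},&\alpha_0\ge1.\end{cases}$$
It depends on the true tail index and not on the working one, and $0<\tau^*<5(1-b)$. For $b=0$ it increases from $5/7$ to $3$ as $\alpha_0$ runs through $(0,2)$, and it equals $1$ for Cauchy noise.

**Theorem 1 (A single stationary point).** *Assume (A1)–(A4) with $\tau<\tau^*$. With probability tending to one, $Q_\psi$ has exactly one stationary point for every $\psi\in\Psi_n$. This point is the global mode, and $\lambda_{\min}(B)\ge\frac12$ there.*

**Theorem 2 (Folds above the critical exponent).** *Assume (A1)–(A4) with $\tau>\tau^*$. Fix $\theta\in\Theta$, $c\in[-M,M]$ and $\epsilon>0$, and take $\ell=\ell_0n^{-b}$. With probability tending to one, there is a branch of non-global modes $g_v$, with hyperparameters in $\Psi_n$, that ends in a fold at some*
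$$v^\dagger\in[n^{\tau^*-\epsilon},\,n^{\tau^*+\epsilon}].$$
*Along this branch, $L(\psi,g_v)\to+\infty$ as $v\downarrow v^\dagger$.*

**Remark 1 (Where the exponent comes from).** The following heuristic guides both proofs. Rescale the inputs to unit average spacing. The correlation length becomes $N\asymp n\ell$, and the prior acts as an elastic energy with stiffness $\mu\asymp N^5/v$.

An observation on the curve can exert a bounded force. An observation at distance $R$ exerts a force of order $1/R$. So a curve at height $R$ needs one supporting outlier in every stretch of length about $R$. The prior pulls such a stretch toward its mean with force $R^2/(Nv)$, and the largest outlier has order $n^{1/\alpha_0}$. Hence the available heights are
$$R\lesssim\bar R=\min\{\sqrt{Nv},\,n^{1/\alpha_0}\}.$$

To reach an isolated outlier, the curve must bend by $R$, which takes a force $\mu R/R^5$. If $\alpha_0<1$, each stretch contains many outliers near height $R$, with vertical spacing $R^{\alpha_0}$. A curve that stays at this height then needs only the force $\mu R^{\alpha_0}/R^5$. The balance is therefore $\mu\approx\bar R^{\,5-\min(\alpha_0,1)}$, which gives $\tau^*$.

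*Outline of the proofs.* For Theorem 1, we test the stationarity equation against a localized version of $g-f$. The main step is to bound the force of the outliers (Lemma S3). On an interval carrying little total force, $g$ is close to a space of dimension seven, so it passes near few outliers. This in turn shows that the total force is small. All stationary points therefore lie near $f$, where $Q_\psi$ is strictly convex. For Theorem 2, we construct a second mode (Lemmas S5 and S6) and follow it as $v$ decreases.

One natural upper bound for the prior variance is the sample variance. The two theorems show when this choice admits folds.

**Corollary 1 (Boxes set by the sample variance).** *Assume (A1)–(A3). Take the box of (A4) with $b=0$, but let $v$ range from $v_0$ to a fixed positive multiple of the sample variance $s_n^2$ of the responses. With probability tending to one, the posterior has a unique mode throughout the box if $\alpha_0>1$, and the box contains a fold if $\alpha_0<1$.*

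*Proof.* The variable $n^{1-2/\alpha_0}s_n^2$ converges in law to a positive stable variable. So $\log s_n^2/\log n\to2/\alpha_0-1$ in probability. If $\alpha_0>1$, then $2/\alpha_0-1<1<\tau^*$. If $\alpha_0<1$, both inequalities are reversed. Apply Theorem 1 or Theorem 2 with $\tau=1$. ∎

**Remark 2 (Scope).** Theorem 2 shows that a divergent branch exists. It does not show that a given solver selects it. The proofs of Theorems 1 and 2 use only the properties of the loss and of the noise density listed in Section S1. They therefore also cover a Student-$t$ working likelihood whose degrees of freedom and scale lie in a compact subset of $(0,\infty)^2$.

## 4 The global mode: efficiency on growing boxes

In this section, we show that the global mode remains well behaved beyond $\tau^*$. Let $\theta_0=(\alpha_0,\log\sigma_0)$, and let $I(\theta_0)$ be the Fisher information for $\theta$ when $f$ is known.

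**Theorem 3 (Efficiency on growing boxes).** *Assume (A1)–(A4) with $\tau<5(1-b)$.*

*(i) With probability tending to one, for every $\psi\in\Psi_n$ the global mode $\hat f_\psi$ is unique and has $\lambda_{\min}(B)\ge\frac12$. Moreover, $\sup_{\Psi_n}\|\hat f_\psi-f\|_\infty\to0$ in probability.*

*(ii) Suppose also that $f\in H^3[0,1]$ and that $\theta_0$ is interior to $\Theta$. Let $c$ be any statistic with values in $[-M,M]$, and let $(\hat\theta,\hat\kappa)$ be any maximizer of $L(\psi,\hat f_\psi)$ over $\Theta\times\mathcal K_n$. Then*
$$\sqrt n(\hat\theta-\theta_0)\Rightarrow N\big(0,I(\theta_0)^{-1}\big).$$

For a fixed compact rectangle in place of $\mathcal K_n$, part (ii) is Theorem 7 of UM, which we use. Their Theorem 8 extends that case to $f\in C^\beta$ with $\beta>3/2$. What we add is part (i) on growing boxes, and a proof that the criterion itself confines $\hat\kappa$ to a fixed compact rectangle.

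**Corollary 2 (The computed criterion).** *Assume (A1)–(A4) with $\tau<\tau^*$, and let $\theta_0$ be interior to $\Theta$. For each $\psi$, evaluate $L$ at an arbitrary stationary point of $Q_\psi$. If $f\in H^3[0,1]$, any maximizer of this criterion over $\Theta\times\mathcal K_n$ has the limit law of Theorem 3(ii). For a fixed box, the same holds for $f\in C^\beta[0,1]$ with $\beta>3/2$.*

*Proof.* On the event of Theorem 1, this criterion equals the global-mode criterion on all of $\Psi_n$. ∎

## 5 Concluding remarks

In this article, we found two regimes for one-dimensional Matérn-5/2 regression with stable noise. For $\tau<\tau^*$, the choice of inner solver and of its starting value is asymptotically irrelevant, provided that the solver reaches a stationary point. For $\tau^*<\tau<5(1-b)$, the global-mode estimate is still efficient under the conditions of Theorem 3(ii). But the supremum of the Laplace criterion over modes and kernel hyperparameters is then $+\infty$ at any prescribed $\theta$, with probability tending to one.

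**What is not shown.** The results are asymptotic, and they do not give the frequency of the small-sample failures observed by UM. The outer maximization over hyperparameters is still assumed to be global.

**Open problems.**

(a) The behavior at $\tau=\tau^*$, including logarithmic corrections and an analog of the Poisson law of Reeds.

(b) Whether $5(1-b)$ is the largest possible exponent in Theorem 3(ii).

(c) Inputs in $\mathbb R^d$, and working noise scales that tend to zero.

# Supplementary Material

Throughout, $\tau<5(1-b)$. Theorem 2 is also proved inside such a box. Bounds hold for large $n$, uniformly over $\Psi_n$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants. We write $\rho=\rho_\theta$ and $h_i=h(x_i)$.

## S1 The loss, the energy and the curvature

In this section, we collect the tools shared by all three proofs.

**The loss.** We use the following facts from Proposition 4 and Supplementary Section S2 of UM, which hold uniformly on $\Theta$.

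- $\rho$ is smooth and even, and $\rho'>0$ on $(0,\infty)$.
- $|\rho'(t)|\lesssim(1+|t|)^{-1}$, and $t\rho'(t)\to1+\alpha$ as $|t|\to\infty$.
- $\rho'$ and $\rho''$ have bounded first derivatives in $t$ and $\theta$.
- The noise density $p_0$ is smooth, even and strictly decreasing in $|t|$, with $p_0(t)\asymp(1+|t|)^{-1-\alpha_0}$.

Integrating the bound on $\rho'$ gives
$$|\rho(s+t)-\rho(s)|\lesssim\log(1+|t|).\tag{S1}$$
The function $D(t)=\mathbb E\{\rho(\varepsilon_1-t)-\rho(\varepsilon_1)\}$ is even and Lipschitz, and
$$D'(t)=\int_0^\infty\rho'(s)\{p_0(s-t)-p_0(s+t)\}\,ds .$$
For $t>0$ the integrand is positive. For large $t$, the range $|s-t|\le1$ contributes at least a multiple of $1/t$. So $D(t)$ and $tD'(t)$ are nonnegative, and they are bounded away from zero outside any neighborhood of $0$. Also $\bar W=\mathbb E\rho''(\varepsilon_1)=-\int\rho'p_0'\asymp1$.

**Rescaling.** From now on, the inputs are multiplied by $n$, and $\|\cdot\|_\infty$ is the supremum over $[0,n]$. Put
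$$N=\frac{n\ell}{\sqrt5},\quad\mu=\frac{3N^5}{16v},\quad m=\mu^{1/6},\quad a=\min(\alpha_0,1),\quad\bar R=\min\{\sqrt{Nv},n^{1/\alpha_0}\}.$$
For some $\gamma_0>0$ we have $\mu\ge n^{\gamma_0}$. Also $m\lesssim N^{5/6}$, $N\lesssim n$ and $v\lesssim n^5$.

The ratio $\bar R^{5-a}/\mu$ increases with $v$ and decreases with $N$. Its exponent at the extreme corner of $\mathcal K_n$ is at most $\{(7-\alpha_0)\tau-(5+\alpha_0)(1-b)\}/2$ if $\alpha_0\le1$. It is $\min\{3\tau-3(1-b),\ \tau+4/\alpha_0-5(1-b)\}$ if $\alpha_0\ge1$. Hence, after decreasing $\gamma_0$,
$$\tau<\tau^*\quad\Longrightarrow\quad\bar R^{5-a}\le n^{-\gamma_0}\mu\ \text{ on }\mathcal K_n.\tag{S2}$$

The rescaled kernel $k$ has Fourier transform $\mu^{-1}(N^{-2}+\omega^2)^{-3}$. We may therefore let $g$ range over $c+H^3(\mathbb R)$, with $\|h\|_\kappa^2=\mathcal E_{\mathbb R}(h)$ and
$$\mathcal E_I(h)=\mu\int_I\big\{(h''')^2+3N^{-2}(h'')^2+3N^{-4}(h')^2+N^{-6}h^2\big\}.$$
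With $F_i=\rho'(y_i-g_i)$, stationarity means that
$$\langle g-c,\varphi\rangle_\kappa=\sum_iF_i\varphi_i\ \text{ for all }\varphi,\qquad\text{that is,}\qquad g=c+\sum_iF_i\,k(\cdot-x_i).\tag{S3}$$

**Lemma S1 (Inequalities on an interval).** *Let $I$ have length $w\le2N$, and let $\|h\|_I=\sup_I|h|$.*

*(a) If $|h|\le s$ at three points of $I$ with mutual distances at least $w/7$, then*
$$\|h\|_I+w\|h'\|_I\le C_*\big[s+\{w^5\mathcal E_I(h)/\mu\}^{1/2}\big],$$
*for an absolute constant $C_*\ge1$.*

*(b) If $|\chi^{(p)}|\lesssim w^{-p}$ for $0\le p\le3$, then $\mathcal E_I(\chi h)\lesssim\mathcal E_I(h)+\mu w^{-5}\|h\|_I^2$.*

*(c) If $w\asymp N$, then $\mu w^{-5}\|h\|_I^2\lesssim\mathcal E_I(h)$.*

*(d) For $r>0$,*
$$\int_I|h'|\,\mathbf 1\{|h|\le r\}\le4r+4r^{2/3}\{w^5\mathcal E_I(h)/\mu\}^{1/6}.$$

*Proof.* Rescale $I$ to length one. Part (a) follows from Taylor's formula, since a quadratic is controlled by its values at three separated points. Part (b) follows from Leibniz's rule and $\|h\|_{H^3}\lesssim\|h'''\|_2+\sup|h|$. Part (c) is the Sobolev embedding.

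For (d) we use an adaptive partition, in the manner of Birman and Solomyak (1967). Cut $I$ from left to right into pieces $J$ with $|J|^5\int_J(h''')^2=r^2$, allowing inequality in the last piece. By Hölder's inequality there are at most $1+\{w^5\int_I(h''')^2/r^2\}^{1/6}$ pieces.

If $h'$ has at most one zero in $J$, then $h$ has at most two monotone parts there, and $J$ contributes at most $4r$. Otherwise both $h'$ and $h''$ vanish somewhere in $J$, and $\int_J|h'|\le|J|^{5/2}\|h'''\|_{L_2(J)}\le r$. ∎

**Windows and hole filling.** We shall partition $[0,n]$ into equal *windows* $I_j$ of length $w\le2N$. We write $E_j(h)=\mathcal E_{I_j}(h)$, except that the energy on each half-line outside $[0,n]$ is added to the adjacent window.

Given $j_0$ and an integer $l\ge0$, a window is *inner* if $|j-j_0|\le l$ and *transitional* if $|j-j_0|=l+1$. The associated cut-off $\chi$ is smooth, takes values in $[0,1]$ and satisfies $|\chi^{(p)}|\lesssim w^{-p}$ for $p\le3$. It equals $1$ on inner windows, equals $0$ beyond the transitional ones, and is constant on each half-line.

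For a bounded nonnegative sequence $S_l$,
$$S_l\le C(S_{l+1}-S_l)+C(l+1)\Gamma\ \text{ for all }l\ge0\quad\Longrightarrow\quad S_0\lesssim\Gamma.\tag{S4}$$
Indeed, $S_l\le\frac C{C+1}S_{l+1}+(l+1)\Gamma$, and this can be iterated.

**Blocks and concentration.** Put $t_n=(\log n)^{2/a}$, and fix a partition of $[0,n]$ into equal *blocks* of length $q_n\asymp t_n^4\log^2n$. Bounds that fail with probability $\exp(-C^{-1}\log^2n)$ hold simultaneously over all blocks and over parameter grids of polynomial size. They extend off the grids by Lipschitz continuity.

We also use Chernoff's bound in the following form. A sum of independent $[0,1]$-valued variables with total mean $s$ exceeds $2s+t$ with probability at most $e^{-t}$.

**Lemma S2 (Curvature).** *With probability tending to one, for all $\psi\in\Psi_n$, all $g$ and all $\varphi\in H^3(\mathbb R)$,*
$$\Big|\sum_i\{\rho''(y_i-g_i)-\bar W\}\varphi_i^2\Big|\le\big\{C\max_i|g_i-f_i|+o(1)\big\}\Big(\bar W\sum_i\varphi_i^2+\|\varphi\|_\kappa^2\Big).$$

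*Proof.* Since $\rho'''$ is bounded, it suffices to treat $g=f$. By Hoeffding's inequality, the sum of $\rho''(\varepsilon_i)-\bar W$ over each block is at most $q_n/t_n$ in absolute value.

In a block, let $s$ be the smallest $|\varphi_i|$, and let $u$ be the oscillation of $\varphi$. Then $|\varphi_i^2-s^2|\le s^2/t_n+2t_nu^2$, and $u^2$ is at most $q_n$ times the integral of $(\varphi')^2$ over the block. So the left side is at most a multiple of
$$t_n^{-1}\sum_i\varphi_i^2+t_nq_n^2\int_0^n(\varphi')^2 .$$

Now use windows of length comparable to $m$. In the second, fourth and sixth seventh of each window, choose the input with the smallest $|\varphi_i|$. Lemma S1(a) then gives $m^2\int_0^n(\varphi')^2\lesssim\sum_i\varphi_i^2+\|\varphi\|_\kappa^2$. Since $t_nq_n^2/m^2\to0$, the lemma follows. ∎

## S2 Localization of the stationary points

In this section, we prove the following proposition.

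**Proposition S1.** *Fix $\eta>0$. With probability tending to one, for all $\psi\in\Psi_n$, every global minimizer $g$ of $Q_\psi$ satisfies $\|g-f\|_\infty\le2\eta$. If $\tau<\tau^*$, so does every stationary point.*

Put $\eta'=\eta/(2C_*)$, and let $\zeta\in(0,\eta'/4)$ be a constant to be chosen later. Take a polynomial $\tilde f$ in $x/n$, not otherwise depending on $n$, with $\|f-\tilde f\|_\infty\le\zeta$.

Extend $\tilde f-c$ from $[0,n]$ to a function $f_c$ supported in $[-N,n+N]$, with $f_c^{(p)}=O(N^{-p})$ for $p\le3$. Then $E_j(f_c)=O(\mu N^{-5})=O(1)$. Write
$$h=g-c-f_c,\qquad z_i=y_i-\tilde f(x_i),\qquad R=\|h\|_\infty ,$$
so that $F_i=\rho'(z_i-h_i)$. For windows with $m\lesssim w\le2N$, define $E_j=E_j(h)$ and
$$Z_j=w+E_j+\mu R^2/w^5,\qquad V_j=\#\{i:x_i\in I_j,\ |h_i|\ge\eta'\},$$
$$O_j=\{i:x_i\in I_j,\ |h_i|>t_n,\ |z_i|>|h_i|/4\}.$$
The set $O_j$ contains the observations that can hold the curve far from $f$.

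In this section, constants may depend on $\eta$, but only the $o(\cdot)$ and $O(1)$ terms may depend on $\zeta$. We work on the event $\max_i|z_i|\le Y:=n^{1/\alpha_0}\log n$, whose probability tends to one.

**Lemma S3 (The force of the outliers).** *Let $\tau<\tau^*$. With probability tending to one,*
$$\sum_{i\in O_j}|h_iF_i|=o(Z_j),$$
*uniformly over $\psi$, stationary points $g$ and windows $I_j$.*

*Proof.* Let $r$ range over the powers of two in $[t_n/2,4Y]$, and put $\delta_r=r^a/\log^2n\ge\frac12$. For an interval $J\subset I_j$, let $\mathcal F(J)=\sum_{x_i\in J}|F_i|$. Let $\mathcal F_r(J)$ be the same sum restricted to $|z_i|>r/4$.

*Step 1: intervals with little total force.* We claim that, with probability tending to one,
$$\mathcal F(J)\,|J|^5\le\mu\delta_r\quad\Longrightarrow\quad\mathcal F_r(J)\lesssim\frac{|J|}{r\log n}+\log n.\tag{S5}$$
We may shrink $J$ so that its endpoints are inputs. Let $x'$ be the left one.

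Let $k_+(u)=v\{1+u/N+u^2/(3N^2)\}e^{-u/N}$, so that $k(u)=k_+(|u|)$. The Taylor series of $k_+$ has no term of degree one or three. Hence $|k(u)-k_+(u)|\lesssim|u|^5/\mu$ for $|u|\le2N$.

In (S3), replace $k$ by $k_+$ in the terms with $x_i\in J$. This changes $g$ on $J$ by at most a multiple of $\delta_r$. On $J$, the resulting function is a linear combination of $1$ and the six functions $u^pe^{\pm u}$, where $p\le2$ and $u=(x-x')/N$. The coefficients are $O(nv)$.

Rounding $N$ and the coefficients gives a deterministic list of $n^{O(1)}$ pairs $(J,\pi)$, one of which satisfies $|g-\pi|\lesssim\delta_r$ on $J$. For that pair,
$$\mathcal F_r(J)\lesssim\sum_{x_i\in J}\mathbf 1\{|z_i|>r/4\}\min\{1,\delta_r/|y_i-\pi_i|\}.$$
On $|z|>r/4$, the density of $z_i$ is at most a multiple of $r^{-1-\alpha_0}$. Splitting at $|y_i-\pi_i|=r$ shows that, for fixed $\pi$, each summand has mean at most a multiple of
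$$\delta_rr^{-1-\alpha_0}\log n\le(r\log n)^{-1}.$$
Chernoff's bound, with a union bound over the list and over $r$, gives (S5).

*Step 2: excursions.* An *$r$-excursion* is a connected component of $\{x\in I_j:r/2<|h(x)|<4r\}$ that contains a point with $r<|h|\le2r$. On an excursion, inputs with $|z_i|\le r/4$ have $|F_i|\lesssim1/r$. Put
$$u_r=\min\{r\log^2n,\ (\mu r^a)^{1/5}/\log n\},$$
and let $J$ be a subinterval of an excursion with $|J|\le u_r$.

If $\mathcal F(J)\le\log^3n$, then (S5) applies and gives the stronger bound $\mathcal F(J)\lesssim\log^2n$. Adding one input changes $\mathcal F(J)$ by a bounded amount. So, by induction on the number of inputs, $\mathcal F(J)\le\log^3n$ for every such $J$.

Cutting an excursion $\mathcal I$ into at most $1+|\mathcal I|/u_r$ such intervals and using (S5), we obtain
$$r\mathcal F_r(\mathcal I)\lesssim\frac{|\mathcal I|}{\log n}+r\log n+|\mathcal I|\Big(\frac{r^{5-a}}\mu\Big)^{1/5}\log^2n.\tag{S6}$$

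*Step 3: summation.* Each $i\in O_j$ lies in an $r$-excursion with $r<|h_i|\le2r$ and $|z_i|>r/4$. Only levels $r\le r_*:=\min(R,4Y)$ occur.

Put $\Xi=Z_j/w\ge1$. Then $R^2\le w^6\Xi/\mu\lesssim Nv\,\Xi$, so that
$$r_*\lesssim\Xi^{1/2}\bar R\log n,\qquad R^{1/3}\le w\,\Xi^{1/6}/m.$$
Let $\nu_r$ be the number of $r$-excursions. On each excursion other than $I_j$ itself, $h$ varies by at least $r/2$. Lemma S1(d) and $r\le r^{2/3}R^{1/3}$ therefore give
$$r\nu_r\lesssim r^{2/3}w\,\Xi^{1/6}/m .$$
Each point lies in excursions of at most three levels. Summing (S6) over excursions and levels yields
$$\sum_{i\in O_j}|h_iF_i|\lesssim\frac w{\log n}+w\,\Xi^{1/6}\Big(\frac{r_*^4}\mu\Big)^{1/6}\log n+w\Big(\frac{r_*^{5-a}}\mu\Big)^{1/5}\log^2n .$$
By (S2) and $\bar R^4\le\bar R^{5-a}$, the last two terms are at most a multiple of $w\,\Xi^{1/2}n^{-\gamma_0/6}\log^3n$. So the whole sum is $o(Z_j)$. ∎

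To treat stationary points and global minimizers together, define for $s\in[0,1]$
$$\omega_1(z,t,s)=st\,\rho'(z-t),\qquad\omega_2(z,t,s)=\rho\{z-(1-s)t\}-\rho(z-t).$$

**Lemma S4 (The contribution of one window).** *There is $c_1>0$ such that, with probability tending to one, uniformly over $\psi$, windows and cut-offs,*
$$\sum_{x_i\in I_j}\omega(z_i,h_i,\chi_i)\le-c_1V_j\,\mathbf 1\{I_j\text{ is inner}\}+C\zeta w+o(Z_j).$$
*This holds for $\omega=\omega_2$ and all $g$. If $\tau<\tau^*$, it also holds for $\omega=\omega_1$ and all stationary $g$.*

*Proof.* We divide the inputs of $I_j$ into three groups.

*Flat blocks.* Call a block inside $I_j$ flat if $|h|\le t_n$ somewhere on it and $h$ oscillates there by at most $t_n^{-2}$.

Write $z_i=\varepsilon_i+\zeta_i$, with $|\zeta_i|\le\zeta$. For fixed $(t,s)$, the means of $\omega_1$ and $\omega_2$ are $-stD'(t-\zeta_i)$ and $D\{(1-s)t-\zeta_i\}-D(t-\zeta_i)$. By the properties of $D$, both are at most
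$$C\zeta-c_1\mathbf 1\{s=1,\ |t|\ge\eta'\}.$$

For $|t|\le2t_n$, both functions and their Lipschitz constants in $(t,s)$ are at most a multiple of $t_n$. By Hoeffding's inequality, every block sum at a fixed $(t,s)$ is within $q_n/t_n$ of its mean, simultaneously in $(t,s,\theta)$. On a flat block, replacing $(h_i,\chi_i)$ by a constant pair changes each term, and its mean, by at most a multiple of $t_n(t_n^{-2}+q_n/w)=o(1)$. So the flat blocks satisfy the claimed bound, with their share of $V_j$.

*Other inputs with $|h_i|\le t_n$.* These lie in the two blocks cut by the ends of $I_j$, or in blocks on which $\int|h'|\mathbf 1\{|h|\le2t_n\}\ge t_n^{-2}$. By Lemma S1(d), the number of such blocks is at most a multiple of $t_n^3Z_j/m$. Their contribution to the sum and to $V_j$ is at most a multiple of $t_n^4q_nZ_j/m=o(Z_j)$.

*Other inputs with $|h_i|>t_n$.* If $|z_i|\le|h_i|/4$, then $\omega\le0$. If also $\chi_i=1$, then $\omega\le-c_1$, because $t\rho'(t)\to1+\alpha$.

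The remaining inputs belong to $O_j$. Since $\Pr(|z_i|>t_n/4)\lesssim\log^{-2}n$, Chernoff's bound on each block gives $\#O_j\lesssim w/\log^2n$. So they contribute $o(w)$ to $V_j$. For $\omega_2$, each term is at most a multiple of $\log n$, by (S1) and $|h_i|<4Y$, so their total is $o(w)$. For $\omega_1$, we apply Lemma S3. ∎

*Proof of Proposition S1.* It suffices to exclude $R\ge\eta$. Put $w_R=mR^{1/3}$ and $\bar N=\min(N,n)\asymp N$, and let $\Lambda\ge1$ be a large constant. Choose $w$ between $\min(\Lambda w_R,\bar N)$ and twice this value, with $n/w$ an integer. Let $I_{j_0}$ contain a point where $|h|=R$.

*The local energy inequality.* For a stationary point, (S3) with $\varphi=\chi h$ gives
$$\langle h+f_c,\chi h\rangle_\kappa=\sum_i\omega_1(z_i,h_i,\chi_i).$$
For a global minimizer, comparison with $g-\chi h$ gives
$$\tfrac12\|h+f_c\|_\kappa^2-\tfrac12\|(1-\chi)h+f_c\|_\kappa^2\le\sum_i\omega_2(z_i,h_i,\chi_i).$$

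In either display, an inner window contributes at least $E_j/4-O(1)$ to the left side. By Lemma S1(b), a transitional window contributes at least $-C(E_j+X)-O(1)$, with $X=\mu R^2/w^5$. If $\Lambda w_R>\bar N$, Lemma S1(c) allows us to take $X=0$ instead. Other windows contribute nothing.

Apply Lemma S4 to the right side, and absorb the terms $o(E_j)$. Then (S4), with $S_l=\sum_{|j-j_0|\le l}(E_j+V_j)$, gives
$$E_{j_0}+V_{j_0}\le C(X+\zeta w)+o(w+\mu R^2/w^5),\tag{S7}$$
where $C$ depends on neither $\Lambda$ nor $\zeta$.

*The case $\Lambda w_R\le\bar N$.* Take a subinterval of $I_{j_0}$ of length $w_R$ on which $|h|$ attains $R$. If its second, fourth and sixth sevenths each contain an input with $|h_i|<\eta'$, Lemma S1(a) gives $E_{j_0}\gtrsim\mu R^2/w_R^5=w_R$. Otherwise $V_{j_0}\gtrsim w_R$ by (A1). So (S7) gives
$$1\lesssim\Lambda^{-5}+\zeta\Lambda+o(1).$$

*The case $\Lambda w_R>\bar N$.* Lemma S1(c) gives $E_{j_0}\gtrsim\mu R^2/w^5=w_R^6/w^5\ge(2\Lambda)^{-6}w$. Since $X=0$, (S7) gives
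$$1\lesssim\zeta\Lambda^6+o(1).$$

Both conclusions are false for large $n$, if we choose first $\Lambda$ large and then $\zeta$ small. ∎

## S3 Uniqueness and efficiency: proofs of Theorems 1 and 3

In this section, we combine the localization with the curvature bound.

*Proof of Theorem 1 and Theorem 3(i).* By Lemma S2, for a small fixed $\eta$ we have, with probability tending to one,
$$K^{-1}+W\succeq\tfrac12(K^{-1}+\bar WI)$$
on the convex set $\{\max_i|g_i-f_i|\le2\eta\}$, for all $\psi\in\Psi_n$. So this set contains at most one stationary point, and $B\succeq\frac12I$ there.

By Proposition S1, the set contains every global minimizer. If $\tau<\tau^*$, it contains every stationary point. A global minimizer exists by coercivity. Uniform consistency follows because $\eta$ can be arbitrarily small. ∎

*Proof of Theorem 3(ii).* Put $d=d(\kappa)=n/m\asymp(nv/\ell^5)^{1/6}$, so that $n^{1/6}\lesssim d=o(n)$. We estimate
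$$\Delta(\psi)=L(\psi,\hat f_\psi)+\sum_i\rho_\theta(\varepsilon_i).$$
The bounds below hold uniformly over $\Psi_n$ with probability tending to one.

*Eigenvalues.* Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\bar WK$, and put $s_j=\lambda_j/(1+\lambda_j)$. We apply the min–max principle to the quotient $\sum_i\varphi_i^2/\|\varphi\|_\kappa^2$.

If $\varphi$, $\varphi'$ and $\varphi''$ vanish at the left endpoints of $J\le n$ equal subintervals of $[0,n]$, Taylor's formula bounds the quotient by a multiple of $(n/J)^6/\mu$. On the span of $\lfloor d\rfloor$ disjoint bumps of width $m$, the quotient is bounded below. Hence
$$\lambda_j\lesssim(d/j)^6\quad(j\ge4),\qquad\lambda_j\gtrsim1\quad(j\le d).$$
Together with $\lambda_1\lesssim nv$, these bounds give
$$\sum_js_j\le\sum_j\log(1+\lambda_j)\lesssim d,\qquad\sum_j\{\log(1+\lambda_j)-s_j\}\gtrsim d.\tag{S8}$$
They also give $\sum_j\min(\epsilon_n,s_j)=o(d)$ whenever $\epsilon_n\to0$.

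*The determinant.* Put $A=(K^{-1}+\bar WI)^{-1}$, which has eigenvalues $s_j/\bar W$. Let $T=A^{1/2}(W-\bar WI)A^{1/2}$, with $W$ evaluated at $\hat f_\psi$.

By Lemma S2 and part (i), $\|T\|=o(1)$. Also $-CA\preceq T\preceq CA$. So the $j$th largest eigenvalue of each of $\pm T$ is at most $\min\{o(1),Cs_j\}$, and the trace norm of $T$ is $o(d)$. Therefore
$$\log|B|=\sum_j\log(1+\lambda_j)+\log|I+T|=\sum_j\log(1+\lambda_j)+o(d).$$

*The gain from fitting.* Since $f\in H^3$, the function $f-c$ has an extension with $\|f-c\|_\kappa^2\lesssim n\mu/N^6=o(d)$. Put $G=Q_\psi(f)-Q_\psi(\hat f_\psi)\ge0$, regarding $Q_\psi$ as a function on $\mathbb R^n$.

On the segment from $f$ to $\hat f_\psi$, the Hessian is at least $\{1-o(1)\}A^{-1}$. Hence, with $\xi_i=\rho_\theta'(\varepsilon_i)$,
$$2G\le\{1+o(1)\}\,\big|A^{1/2}\{\xi-K^{-1}(f-c)\}\big|^2 .$$
Because $A\preceq K$, we have $|A^{1/2}K^{-1}(f-c)|^2=o(d)$.

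The $\xi_i$ are iid, bounded and centered, while $\|A\|\lesssim1$ and $\operatorname{tr}A^2\lesssim d$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), $\xi^\top A\xi$ differs from its mean by more than $d/\log n$ with probability at most $2\exp(-C^{-1}d/\log^2n)$. The Lipschitz constant of $\xi^\top A\xi$ in $(\theta,\kappa)$ is polynomial in $n$, so a grid makes this bound uniform. Thus
$$2G\le r_\theta\sum_js_j+o(d),\qquad r_\theta=\mathbb E\rho_\theta'(\varepsilon_1)^2/\bar W .$$
The function $r_\theta$ is continuous, and $r_{\theta_0}=1$ by the information identity for location.

*Conclusion.* We have $2\Delta=2G-\log|B|+o(d)$. By (S8), $|\Delta|\lesssim d$ for all $\theta$. Moreover, $\Delta\le-c_2d$ on a neighborhood of $\theta_0$, for some $c_2>0$.

Since $d=o(n)$, the uniform law of large numbers gives $n^{-1}L\to-\mathbb E\rho_\theta(\varepsilon_1)$ uniformly. The envelope is integrable by (S1). The limit is continuous and is maximized only at $\theta_0$, so $\hat\theta\to\theta_0$ in probability.

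Compare $(\hat\theta,\hat\kappa)$ with $(\hat\theta,\kappa_0)$, where $\kappa_0=(v_0,\ell_1)$. This gives $d(\hat\kappa)\lesssim d(\kappa_0)$, that is, $\hat v/\hat\ell^5\le C$. As $\hat v\ge v_0$ and $\hat\ell\le\ell_1$, the estimate $\hat\kappa$ lies in a fixed compact rectangle $\mathcal K$ that is contained in $\mathcal K_n$ for large $n$. So, with probability tending to one, $(\hat\theta,\hat\kappa)$ maximizes the global-mode criterion over $\Theta\times\mathcal K$. Theorem 7 of UM gives the limit law. ∎

## S4 Spurious modes: proof of Theorem 2

In this section, we construct a second mode and follow it to a fold. Fix $\tau'>\tau^*$, smaller than each of $\tau$, $\tau^*+\epsilon$ and $5(1-b)$. Put $v=v_1n^{\tau'}$ and $\ell=\ell_0n^{-b}$, and write $Q=Q_\psi$. By Theorem 3(i) with exponent $\tau'$, the global mode is within distance $1$ of $f$ with probability tending to one.

**Lemma S5 (One outlier).** *If $\alpha_0\ge1$, then $Q$ has at least two local minimizers with probability tending to one.*

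*Proof.* Put $w=\mu^{1/4}n^\gamma$ and $R=\mu^{1/4}n^{2\gamma}$. For small $\gamma>0$, the two inequalities contained in $\tau'>\tau^*$ give $w\le N$ and $nR^{-\alpha_0}\to\infty$.

With probability tending to one, some response lies in $[R,2R]$. Let $i$ be the first such index, and condition on $i$ and on the other responses. Then $y_i$ has density at most $C/R$ on $[R,2R]$.

Let $\mathcal S$ be the set of values $y\in[R,2R]$ of $y_i$ for which $Q$ has only one local minimizer, and that minimizer is within distance $1$ of $f$. It suffices to show that $\mathcal S$ has Lebesgue measure $o(R)$.

*Monotone profiles.* Define
$$\Phi_y(t)=\min\{Q(g):g_i=t\}=\Phi(t)+\rho(y-t),$$
where $\Phi$ does not depend on $y$. Every component of an open sublevel set of $Q$ contains a local minimizer. So for $y\in\mathcal S$ these sets are connected, and their projections on coordinate $i$ are intervals. Hence $\Phi_y$ is quasi-convex. Its minimizer is bounded, so $\Phi_y$ is nondecreasing on $[R-1,\infty)$. In particular,
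$$\Phi(y)-\Phi(y-1)\ge c_3:=\rho(1)-\rho(0)>0\qquad(y\in\mathcal S).\tag{S9}$$

*A small total rise.* Fix $y'\in\mathcal S$, and let $g$ be the corresponding minimizer. Let $\varphi$ be a smooth bump of width $w$, centered at $x_i$, with $g_i+\varphi_i=2R$. Since $Q(g-\varphi)\ge Q(g)$, the parallelogram identity and (S1) give
$$Q(g+\varphi)-Q(g)\le Q(g+\varphi)+Q(g-\varphi)-2Q(g)\lesssim\frac{\mu R^2}{w^5}+w\log n=o(R).$$
Consequently,
$$\int_R^{2R}\{\Phi_{y'}(y)-\Phi_{y'}(y-1)\}\,dy\le\Phi_{y'}(2R)-\Phi_{y'}(R-1)=o(R).$$
The integrand is nonnegative. By (S9) and the decay of $\rho'$, it is at least $c_3/2$ on $\mathcal S$ outside a bounded neighborhood of $y'$. So $\mathcal S$ has measure $o(R)$. ∎

**Lemma S6 (Many outliers).** *If $\alpha_0<1$ and $\tau'$ is close enough to $\tau^*$, then $Q$ has at least two local minimizers with probability tending to one.*

*Proof.* Put $R=\sqrt{Nv}$, and define $\gamma>0$ by $R^{5-\alpha_0}/\mu\asymp n^{13\gamma}$. Then $\gamma\to0$ as $\tau'\downarrow\tau^*$. Use windows of length $w\asymp Rn^{-2\gamma}$, and set
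$$\delta=R^{\alpha_0}n^{2\gamma}\log^2n,\qquad H=\delta\log n,\qquad w'=w/\log^3n,$$
$$\Gamma=\mu\delta^2/w^5\asymp R^{\alpha_0}n^\gamma\log^4n .$$
For $\tau'$ close to $\tau^*<1-b$, we have $w=o(N)$, $w'\to\infty$ and $H=o(R)$.

*A raised curve.* Let $g^0=R^{-1}\sum_ik(\cdot-x_i)$. By (A1), $g^0\asymp Nv/R=R$ on $[0,n]$. In this proof, put $z_i=y_i-c-g^0_i$. Its density is comparable to $R^{-1-\alpha_0}$ on an interval $[-c_4R,c_4R]$ with $c_4>0$.

Since $\langle g^0,e\rangle_\kappa=R^{-1}\sum_ie_i$, we have
$$Q(c+g^0+e)=\text{const}+\tfrac12\|e\|_\kappa^2+\sum_iU_i(e_i),\qquad U_i(t)=t/R+\rho(z_i-t).$$

*Choice of the supporting outliers.* The second, fourth and sixth seventh of each window contain on the order of $\log^3n$ disjoint cells of length $3w'$. Call a cell good if one input in its middle third has $|z_i|\le\delta$, and all its other inputs have $|z_i|>2H$.

We have $w'HR^{-1-\alpha_0}\asymp1$. So the cells are good independently, each with probability at least a multiple of $\delta/H=1/\log n$. With probability tending to one, each of these sevenths therefore contains a good cell. Choose one in each, and call its distinguished input a *pin*.

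Next, $\mathbb E\min(1,H/|z_i|)\lesssim HR^{-1-\alpha_0}\log n+H/R\lesssim H/R$. By Chernoff's bound, with probability tending to one, every window satisfies
$$\sum_{x_i\in I_j}\min(1,H/|z_i|)\lesssim wH/R.\tag{S10}$$

*A constrained problem.* Let $\tilde U_i$ agree with $U_i$ on $[-H,H]$, and be continuous and constant on either side. Its oscillation is at most $2H/R+C\min(1,H/|z_i|)\log n$. By (S10), the oscillations in one window add up to at most a multiple of $(wH/R)\log n=o(\Gamma)$.

Let $e$ minimize $\frac12\|e\|_\kappa^2+\sum_i\tilde U_i(e_i)$, subject to $|e_p-z_p|\le1$ at every pin $p$. A minimizer exists by the representer theorem and coercivity.

*The truncation is inactive.* Let $e^0$ be a sum of disjoint bumps of radius $w/15$, centered at the pins, with $e^0_p=z_p$. Then $E_j(e^0)\lesssim\Gamma$. For any of our cut-offs, $(1-\chi)e+\chi e^0$ satisfies the constraints.

Each window has three separated pins, so Lemma S1(a) gives
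$$\|e\|_{I_j}\lesssim\delta+\{w^5E_j(e)/\mu\}^{1/2}.\tag{S11}$$
By Lemma S1(b), the competitor therefore has energy at most $C\Gamma$ on each inner window, and at most $C\{E_j(e)+\Gamma\}$ on each transitional one.

Minimality of $e$ now gives the hypothesis of (S4), with $S_l=\sum_{|j-j_0|\le l}E_j(e)$. Hence $E_{j_0}(e)\lesssim\Gamma$ for every $j_0$. By (S11), $\|e\|_\infty\lesssim\delta=o(H)$.

*The constraints are inactive.* For a pin $p$, take a smooth bump $\varphi$ of radius $w'$ centered at $x_p$, with $0\le\varphi\le1$ and $\varphi_p=1$. Its support lies in the good cell of $p$. Integration by parts gives
$$|\langle e,\varphi\rangle_\kappa|=\mu\Big|\int e\,(N^{-2}-\partial_x^2)^3\varphi\Big|\lesssim\frac{\mu\delta}{(w')^5}\asymp n^{-\gamma}\log^{17}n\to0 .$$
All other inputs in the support have $|z_i|>2H$. So, by (S10),
$$\sum_{i\ne p}|U_i'(e_i)|\varphi_i\lesssim\sum_{i\ne p}\Big(\frac1R+\frac1{|z_i|}\Big)\varphi_i\lesssim\frac wR\to0 .$$
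Suppose that $|e_p-z_p|=1$. Moving $e_p$ toward $z_p$ along $\pm\varphi$ is feasible, and it changes the objective at the rate $-\rho'(1)+o(1)<0$. This contradicts minimality.

Thus $c+g^0+e$ is a local minimizer of $Q$ itself. Its distance from $f$ is of order $R$, so it is not the global mode. ∎

*Proof of Theorem 2.* By Lemmas S5 and S6, with probability tending to one there is a non-global mode at $v^\ddagger=v_1n^{\tau'}$.

*Nondegeneracy.* By (S3), the residual vector $r$ of a stationary point solves $y=r+c\mathbf 1+K\rho'(r)$. The Jacobian determinant of the right side is $|I+KW|=|B|$. By Sard's theorem, the critical values of this map form a Lebesgue null set. Since $y$ has a density, all stationary points at $v^\ddagger$ are almost surely nondegenerate.

*Continuation.* Fix a positive $\tau''\in(\tau^*-\epsilon,\tau^*)$, and put $v''=v_1n^{\tau''}$. We work on the events of Theorem 1 for $\tau''$ and of Theorem 3(i) for $\tau'$. The global mode is then unique and nondegenerate on $[v'',v^\ddagger]$, and hence continuous in $v$.

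By the implicit function theorem, the non-global mode continues to a maximal branch $g_v$, $v\in(v^\dagger,v^\ddagger]$. Among the $v\ge v''$ in this interval, the set where $g_v$ equals the global mode is closed. It is also open, by local uniqueness. It does not contain $v^\ddagger$, so it is empty. There is only one stationary point at $v''$, and hence $v^\dagger\ge v''$.

*The fold.* For fixed $n$, (S3) shows that the branch is bounded. Suppose that $\lambda_{\min}(B)$ stayed away from zero along a sequence $v\downarrow v^\dagger$. A subsequence would converge to a nondegenerate mode at $v^\dagger$, and the implicit function theorem would extend the branch past $v^\dagger$. This contradicts maximality, so $\lambda_{\min}(B)\to0$.

Finally, $Q_\psi(g_v)$ and $\lambda_{\max}(B)$ remain bounded along the branch. Therefore $L(\psi,g_v)\to+\infty$ as $v\downarrow v^\dagger$, as claimed. ∎
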